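# Adaptive posterior concentration under countably many losses with a single prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider independent observations from a compact model with positive densities, for instance an indirect Gaussian sequence space model on an ellipsoid. Given a nested one-parameter scale of closed classes and a countable family of lower semicontinuous pseudo-metric losses, we prove that one prior adapts to the scale under all these losses and at all sample sizes. For each loss, the concentration rate is the minimax radius at a polynomially small error probability, over a class whose index exceeds that of the truth by $O(1/\log n)$. On Sobolev ellipsoids of known radius, this gives the minimax rate in $\ell_2$ without a logarithmic factor, together with adaptive rates for linear and quadratic functionals. The result follows from a theorem that places the posterior inside prescribed frequentist confidence sets. It is sharp in general. In a Gaussian example with two losses, every sequence of priors on the model that is uniformly minimax adaptive for the first loses a factor $\sqrt{\log n}$ for the second, whereas an estimator loses an arbitrarily slowly growing factor. Countability cannot be dropped either. The prior comes from a fixed point argument and is not explicit.

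*Keywords:* Bayesian nonparametrics, adaptation, concentration rates, loss functions, confidence sets, inverse problems.

*AMS subject classifications:* Primary 62C10; secondary 62G05, 62G20.

## 1 Introduction

An attraction of the Bayesian treatment of inverse problems is that one posterior distribution answers every question about the unknown parameter, and can be updated as data arrive. Frequentist guarantees for that posterior are usually less flexible. They tend to concern a prior designed for a particular loss, and often for a particular noise level.

The indirect Gaussian sequence space model (iGSSM)
$$Y_j=\lambda_j\theta_j+\sqrt{\varepsilon}\,\xi_j,\qquad j\in\mathbb N,\tag{1.1}$$
with bounded $\lambda$ and independent standard normal $\xi_j$, shows this clearly. Johannes, Simoni and Schenk [2015] obtain oracle and minimax concentration in $\ell_2$ without logarithmic factors. Their hierarchical sieve prior depends on $\varepsilon$, and its weights reproduce a model selection penalty for quadratic loss. We ask whether both kinds of tuning can be removed. Is there one prior whose posterior is adaptive at every noise level, whichever feature of $\theta$ is examined afterwards?

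Several partial answers are known.

- Gao and Zhou [2016] construct a block prior that is independent of the sample size and has exact $\ell_2$ rates in direct models.
- Hoffmann, Rousseau and Schmidt-Hieber [2015] give one spike and slab prior that is optimal in sup-norm and another that is optimal in $\ell_2$. Each is suboptimal for the other loss. They also ask for a generic adaptive construction, and give one under structural conditions, with a prior depending on the loss and the sample size.
- Arbel, Gayraud and Rousseau [2013] show that a sieve prior that adapts globally can be suboptimal at a point.
- Adaptation up to logarithmic factors is available for linear inverse problems (Knapik et al. [2016]), for heavy-tailed priors under several norms (Agapiou and Castillo [2024]), and for nonlinear inverse problems (Giordano and Szabó [2026]).

For general models, Ritov et al. [2014] argue that a prior with good frequentist behaviour has to be tailored to the loss. They point out that their existence theorem does not supply a prior that serves two losses separately. See also Ritov [2025].

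Our main result gives a positive answer for compact models with positive densities, nested one-parameter scales, and any countable list of lower semicontinuous pseudo-metrics. It needs no conjugacy, prior mass or entropy condition. The rate for each loss is what an estimator tailored to that loss and class can guarantee with polynomially small error probability. For many nonparametric losses this is the minimax rate itself. For a parameter estimable at rate $n^{-1/2}$ it is $\sqrt{\log n/n}$. Our second result shows that this last factor cannot be avoided in general, and that posteriors must pay it in a model where estimators need not.

The posterior we obtain behaves like an estimator that picks the smoothest element of a confidence region. That principle goes back to Nemirovski [1985] and Donoho [1988]. It is close to the method of Lepski [1990], and it underlies the simultaneous near-optimality of wavelet shrinkage (Donoho et al. [1995]). Using a fixed point theorem to make every parameter behave like a typical draw from the prior is an idea we take from Levin's neutral measures (Levin [1976], Gács [2005]). The main new step is Proposition A.2, which controls the smoothness of the posterior at all sample sizes at once.

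Section 2 fixes the model. Section 3 contains the positive results and Section 4 the lower bounds. All proofs are in the appendix.

## 2 Basic model assumptions

We observe $Y^n=(Y^{(1)},\dots,Y^{(n)})$, whose entries are independent with law $P_\theta$. We also write $P_\theta$ and $\mathbb E_\theta$ for the joint law and its expectation.

**Assumption A.1.** $\Theta$ is a compact metric space. Each $P_\theta$ has a strictly positive density $p_\theta$ with respect to a $\sigma$-finite measure $\mu$. The densities are jointly measurable, and $\theta\mapsto p_\theta$ is continuous into $L^1(\mu)$.

This covers (1.1) with $\varepsilon=1/n$ on every compact $\Theta\subset\ell_2$. Indeed, let each $Y^{(i)}$ follow (1.1) with noise level one. The sample mean is then sufficient and follows (1.1) with $\varepsilon=1/n$.

A prior $\Pi$ is a Borel probability measure on $\Theta$. We denote the random parameter by $\vartheta$ and the posterior by $\Pi(\cdot\mid Y^n)$.

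**Assumption A.2.** $\Psi:\Theta\to[0,1]$ is lower semicontinuous. The scale of classes is $\Theta_s:=\{\Psi\le s\}$, $s\ge0$.

The classes are closed and increasing, and $\Theta_s=\Theta$ for $s\ge1$. One may think of $\Psi(\theta)$ as the roughness of $\theta$. It need not be estimable.

A *confidence set* at sample size $n$ is a measurable set of pairs $(y,\theta)$ whose sections $\mathcal C(y)\subset\Theta$ are closed. It has *error $\delta$ on $\Theta_s$* if $P_\theta(\theta\notin\mathcal C(Y^n))\le\delta$ for all $\theta\in\Theta_s$.

A *loss* is a pseudo-metric $d$ that is lower semicontinuous on $\Theta\times\Theta$. This includes $d(\theta,\theta')=|\varphi(\theta)-\varphi(\theta')|$ for any continuous functional $\varphi$, linear or not. Its minimax radius at error probability $\delta$ is
$$\rho_n(d,s,\delta):=\inf\Big\{r\ge0:\ \sup_{\theta\in\Theta_s}P_\theta\big(d(\widehat\theta,\theta)>r\big)\le\delta\ \text{ for some }\Theta\text{-valued estimator }\widehat\theta(Y^n)\Big\}.$$
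The estimator in this definition may depend on $d$, $s$, $n$ and $\delta$.

## 3 Adaptive concentration with a single prior

### 3.1 Concentration on confidence sets

**Assumption A.3.** For each $n\ge2$ we are given countably many confidence sets $\mathcal C_{n,k}$. The set $\mathcal C_{n,k}$ has error $\delta_{n,k}$ on $\Theta_{s_{n,k}}$, where $s_{n,k}\in[0,1]$, and $\sum_k\delta_{n,k}\le n^{-3}$.

A statistician who knows that $\theta\in\Theta_s$ may use all the sets that are valid on this class, and so report
$$\mathcal C_n^s:=\Theta_s\cap\bigcap_{k:\ s_{n,k}\ge s\wedge1}\mathcal C_{n,k}(Y^n).$$
The next assertion says that a posterior can reach almost the same conclusion without knowing $s$.

**Theorem 3.1 (Concentration on confidence sets).** *There are numerical constants $c,C>0$ with the following property. Under Assumptions A.1–A.3 there is a prior $\Pi$ such that*
$$\mathbb E_\theta\,\Pi\big(\vartheta\notin\mathcal C_n^{\Psi(\theta)+u/\log n}\,\big|\,Y^n\big)\le Ce^{-cu}\tag{3.1}$$
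*for all $\theta\in\Theta$, all $n\ge2$ and all $0\le u\le\log n$.*

In particular, a posterior draw is rougher than the truth by at most $O(1/\log n)$ in probability, uniformly over $\Theta$. The constants do not depend on the model.

### 3.2 Minimax concentration rates

**Theorem 3.2 (One prior for many losses).** *Let Assumptions A.1 and A.2 hold, and let $A\ge0$. For each $n\ge2$ let $\mathcal D_n$ be a set of at most $n^A$ losses. There is a prior $\Pi$ such that*
$$\sup_{\theta\in\Theta_s}\mathbb E_\theta\,\Pi\Big(d(\vartheta,\theta)>2\rho_n\big(d,\,s+\tfrac{u}{\log n},\,n^{-A-4}\big)\,\Big|\,Y^n\Big)\le Ce^{-cu}\tag{3.2}$$
*for all $n\ge2$, $d\in\mathcal D_n$, $s\in[0,1]$ and $0\le u\le\log n$. Here $c,C>0$ are numerical constants.*

A countable family $d_1,d_2,\dots$ is covered by taking $\mathcal D_n=\{d_1,\dots,d_n\}$. The prior depends on the model, the scale and the family. It does not depend on $n$, on $s$, or on which loss is eventually used.

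For the usual rates, the shift $u/\log n$ affects only the constant.

**Corollary 3.3 (Adaptive concentration rates).** *Let $\Pi$ be the prior of Theorem 3.2 and let $d\in\mathcal D_n$. Suppose that a positive function $\psi_n$ and a constant $L\ge1$ satisfy*
$$\rho_n(d,s,n^{-A-4})\le\psi_n(s),\qquad\psi_n(s')\le Ln^{L(s'-s)}\psi_n(s),\qquad0\le s\le s'\le1.\tag{3.3}$$
*Then, with $C_L$ depending only on $L$, we have for all $K\ge1$*
$$\sup_{s\in[0,1]}\ \sup_{\theta\in\Theta_s}\mathbb E_\theta\,\Pi\big(d(\vartheta,\theta)>K\psi_n(s)\,\big|\,Y^n\big)\le C_LK^{-c/L}+Cn^{-c}.\tag{3.4}$$

We say that the posterior *concentrates adaptively at rate $\psi_n(s)$* if the left side of (3.4), with $K=K_n$, tends to zero for every sequence $K_n\to\infty$.

For a real functional, the posterior median inherits the rate. The probability that its error exceeds $x$ is at most twice the expected posterior probability of an error exceeding $x$.

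**Illustration 1.** Consider (1.1) with $\varepsilon=1/n$ and $\lambda_j^2\asymp j^{-2a}$, where $a\ge0$. Fix $r>0$ and $0<p_0<p_1$, and take the scale of ellipsoids
$$E(p):=\Big\{\theta:\sum_j j^{2p}\theta_j^2\le r\Big\},\qquad p=p_1-s(p_1-p_0),\quad s\in[0,1].$$

**Corollary 3.4 (Indirect Gaussian sequence space model).** *There is one prior on $E(p_0)$ whose posterior concentrates adaptively over $p\in[p_0,p_1]$ at all of the following rates.*

(i) *For every norm $(\sum_j j^{2t}\theta_j^2)^{1/2}$ with $0\le t<p_0$, the rate is $n^{-(p-t)/(2p+2a+1)}$.*

(ii) *If $p_0>1/2$, then for every member of a prescribed sequence of functionals $\sum_jv_j\theta_j$ with $\sup_j|v_j|\le1$, the rate is $(\log n/n)^{(p-1/2)/(2p+2a)}$.*

(iii) *For the functional $\sum_j\theta_j^2$, the rate is $(\sqrt{\log n}/n)^{4p/(4p+4a+1)}+\sqrt{\log n/n}$.*

For $t=0$, the square of (i) is the minimax rate of case [P-P] in Johannes, Simoni and Schenk [2015]. For $a=0$, (ii) is the adaptive pointwise rate of Tsybakov [1998]. For $a=0$ and $p<1/4$, (iii) is the adaptive rate of Efromovich and Low [1996]. Any countable collection of further losses may be added without changing these rates. Unlike the sieve prior of Johannes, Simoni and Schenk, our prior uses the radius $r$, and we claim neither an oracle rate nor a lower bound on the concentration at each $\theta$.

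**Illustration 2.** In a general model satisfying Assumptions A.1 and A.2, let $h$ be the Hellinger distance. We use the following classical result (Le Cam [1973], Birgé [1983]). If $\Theta_s$ has an $\eta$-net for $h$ with at most $e^{n\eta^2}$ points, and $n\eta^2\ge1$, then some estimator with values in the net satisfies $P_\theta(h(\widehat\theta,\theta)>M\eta)\le e^{-n\eta^2}$ on $\Theta_s$. The constant $M$ is numerical.

Suppose that $\Theta_s$ has Hellinger entropy at most $B\eta^{-v(s)}$, and that a loss satisfies the stability estimate $d\le Bh^{w(s)}$ on $\Theta_s$. Here $B$ is a constant and $v,w$ are positive Lipschitz functions on $[0,1]$. Then (3.3) holds for large $n$ with $\psi_n(s)\asymp n^{-w(s)/(2+v(s))}$. One prior therefore attains these rates, without logarithmic factors, for countably many such losses. Entropy and stability estimates of this form are the usual starting point in nonlinear inverse problems.

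## 4 The price of a common prior

For a parameter that can be estimated at rate $n^{-1/2}$, Theorem 3.2 typically gives $\sqrt{\log n/n}$. One might hope to remove the logarithm whenever each loss, taken alone, permits adaptation at no cost. The next theorem rules this out, even for priors that depend on $n$.

**Theorem 4.1 (The logarithm is necessary).** *In the model $P_\theta=\mathcal N(\theta,I_2)$ there are a compact set $\Theta\subset\mathbb R^2$, a scale satisfying Assumption A.2, a continuous functional $\varphi$, and an infinite set of sample sizes along which the following holds. Put*
$$d_1(\theta,\theta'):=|\varphi(\theta)-\varphi(\theta')|,\qquad d_2(\theta,\theta'):=|\theta-\theta'|.$$

(i) *For $s\in(0,1]$, the minimax risks on $\Theta_s$ are of order $n^{s-2}$ for $d_1$ and $n^{-1/2}$ for $d_2$. Each is attained by an estimator that does not depend on $s$.*

(ii) *For every $M_n\to\infty$, a single $\Theta$-valued estimator has $d_1$-error at most $n^{s-2}$ and $d_2$-error at most $2M_nn^{-1/2}$. This holds with probability tending to one, uniformly in $s\in[0,1]$ and $\theta\in\Theta_s$.*

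(iii) *Some prior concentrates adaptively at rate $n^{s-2}$ for $d_1$ and at rate $\sqrt{\log n/n}$ for $d_2$.*

(iv) *If priors $\Pi_n$ on $\Theta$ concentrate adaptively at rate $n^{s-2}$ for $d_1$, then for some $\gamma>0$*
$$\limsup_n\ \sup_{\theta\in\Theta}\mathbb E_\theta\,\Pi_n\Big(d_2(\vartheta,\theta)>\gamma\sqrt{\log n/n}\,\Big|\,Y^n\Big)\ge\frac18.$$

The obstruction comes from Bayes' formula. In the example, roughness increases around a circle and then drops back. An estimator can err towards the smoother side almost everywhere on the circle. A posterior can do so only if the marginal density of the data keeps increasing in that direction. After a full turn the density must return to its starting value, and this forces a large error somewhere.

The family of losses cannot be the family of all losses. The following statement is a version, for posteriors, of a phenomenon discussed by Bickel and Ritov [2003] and Ritov et al. [2014].

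**Proposition 4.2 (Countability cannot be dropped).** *Consider (1.1) with $\lambda\equiv1$, $\varepsilon=1/n$ and $\Theta=\{\sum_jj^{2p}\theta_j^2\le1\}$, where $p>0$. For every sequence of priors $\Pi_n$ on $\Theta$ there is $v\in\ell_2$ such that*
$$\limsup_n\ \sup_{\theta\in\Theta}\mathbb E_\theta\,\Pi_n\Big(|\langle v,\vartheta-\theta\rangle|\ge\frac{n^{-p/(2p+1)}}{\log n}\,\Big|\,Y\Big)\ge\frac14.$$

The minimax radius of this functional at error probability $n^{-A-4}$ is $O(\sqrt{\log n/n})$, so the deterioration is polynomial.

## A Appendix: Proofs of Section 3

We give the set $\mathcal P(\Theta)$ of priors the weak topology, which is compact and metrisable.

**Lemma A.1.** *For every confidence set $\mathcal C$ and every $\theta$, the map $\pi\mapsto\mathbb E_\theta\,\pi(\vartheta\notin\mathcal C(Y^n)\mid Y^n)$ is lower semicontinuous on $\mathcal P(\Theta)$.*

*Proof.* Put $f_i(\vartheta,y):=1\wedge i\operatorname{dist}(\vartheta,\mathcal C(y))$, with value one if $\mathcal C(y)$ is empty. This function is continuous in $\vartheta$. By the measurable projection theorem, it is measurable in $y$ for the completed $\sigma$-field. As $i\to\infty$ it increases to $\mathbb 1\{\vartheta\notin\mathcal C(y)\}$. It therefore suffices to show that the expected posterior mean of each $f_i$ is continuous in $\pi$.

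Let $p^n_\vartheta$ be the product density. The maps $\vartheta\mapsto p^n_\vartheta$ and $\vartheta\mapsto f_i(\vartheta,\cdot)p^n_\vartheta$ are continuous from the compact space $\Theta$ into $L^1(\mu^n)$. If $\pi_h\to\pi$ weakly, their integrals against $\pi_h$ thus converge in $L^1(\mu^n)$, as one sees by uniform approximation with a partition of unity. These integrals are the denominator and the numerator in Bayes' formula. The limiting denominator is positive, so the ratios converge in $P_\theta$-probability. They lie in $[0,1]$, so their expectations converge. ∎

**Proposition A.2.** *There are numerical constants $c,C>0$ such that, for every finitely supported prior $\pi$, some $\theta$ with $\pi(\{\theta\})>0$ satisfies (3.1), with $\Pi=\pi$, for all $n\ge2$ and $0\le u\le\log n$.*

*Proof.* We restrict attention to the support of $\pi$. We search for $\theta$ by increasingly favouring rough parameters, while reducing the weight of those at which the posterior has already behaved badly. The weights can be estimated from the data up to a bounded factor, which lets us combine them with martingale inequalities. The induction resembles proofs of the local lemma of Erdős and Lovász [1975].

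*Step 1: constraints and weights.* Let $V_n$ be the set of pairs $(y,\vartheta)$ such that $\Psi(\vartheta)\le s_{n,k}$ and $\vartheta\notin\mathcal C_{n,k}(y)$ for some $k$. By Assumption A.3 and the definition of $\mathcal C_n^s$,
$$P_\vartheta\big((Y^n,\vartheta)\in V_n\big)\le n^{-3},\qquad\{\vartheta\notin\mathcal C^s_n\}\subset\{\Psi(\vartheta)>s\}\cup\{(Y^n,\vartheta)\in V_n\}.\tag{A.1}$$

Set $n_l:=16^l$. Let $H\ge6$ and $j_0\ge1$ be numerical constants, to be fixed in Step 4. A *constraint* is a pair of integers $\alpha=(j,m)$ with $j\ge j_0$ and $1\le m\le j$. It is *active at stage $l$* if $j+m\le l$. For $b\in[0,1]$ define
$$B_{\alpha,b}:=\Big\{\max_{n_j\le n<n_{j+1}}\pi\Big(\Psi(\vartheta)\ge b+\frac{Hm}{j}\ \text{ or }\ (Y^n,\vartheta)\in V_n\,\Big|\,Y^n\Big)>2^{-m}\Big\}.$$
This event depends only on the first $n_{j+1}$ observations. Its probability $g_\alpha(\theta,b):=P_\theta(B_{\alpha,b})$ is non-increasing in $b$.

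For active $\alpha$ put $t_{\alpha,l}:=2^{1-m}-2^{j-l}$. This threshold equals $2^{-m}$ at $l=j+m$ and increases to $2^{1-m}$. Let
$$N_l(b):=\{\theta:\ g_\alpha(\theta,b)>t_{\alpha,l}\text{ for some }\alpha\text{ active at stage }l\}.$$

Start from $w_0\equiv1$ and $b_{-1}:=0$. Given $w_l$ and $b_{l-1}$, let $\nu_l$ be the measure with density $w_l$ with respect to $\pi$. Let $b_l$ attain
$$Z_l:=\max_{b_{l-1}\le b\le1}2^{lb}\,\nu_l(\Psi\ge b).$$
The maximum exists by upper semicontinuity. Writing $[x]_0^1:=(x\vee0)\wedge1$, define
$$\kappa_l(\theta):=\max_{\alpha\text{ active at }l}\Big[2^{l+1-j}\big(g_\alpha(\theta,b_l)-t_{\alpha,l}\big)\Big]_0^1,\qquad w_{l+1}:=16^{-\kappa_l}\,w_l.$$
An empty maximum is zero.

The numbers $b_l$ are deterministic and non-decreasing, and $Z_0=1$. The construction gives three facts:

- $\nu_l(\Psi\ge b)\le2^{-lb}Z_l$ for every $b\ge b_l$, including $b>1$.
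- $\kappa_l=0$ outside $N_l(b_l)$.
- $\kappa_l(\theta)=1$ if $g_\alpha(\theta,b_l)\ge t_{\alpha,l+1}$ for some $\alpha$ active at stage $l$.

*Step 2: the weights can be estimated.* We construct statistics $W_l\in(0,1]$, depending only on $Y^{n_l}$, such that for all $\theta$ and $l$
$$\mathbb E_\theta W_l\le C_0\,w_l(\theta),\qquad\mathbb E_\theta W_l^{-1}\le C_0/w_l(\theta),\tag{A.2}$$
where $C_0\ge1$ is numerical.

The weight $w_l(\theta)$ is a function of the numbers $g_\alpha(\theta,b_i)$ with $i<l$ and $\alpha=(j,m)$ active at stage $i$. For each such pair $(i,\alpha)$, split $Y^{n_l}$ into $16^{l-j-1}$ batches of size $n_{j+1}$. Let $\widehat g_{i,\alpha}$ be the proportion of batches in which $B_{\alpha,b_i}$ occurs. Define $W_l$ by substituting these proportions into the formula for $w_l$.

Put $\zeta_{i,\alpha}:=4^{l-j-1}|\widehat g_{i,\alpha}-g_\alpha(\theta,b_i)|$. Hoeffding's lemma gives $\mathbb E_\theta e^{x\zeta_{i,\alpha}}\le2e^{x^2/8}$ for $x\ge0$. Maxima and truncation are 1-Lipschitz, so
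$$\big|\log W_l-\log w_l(\theta)\big|\le\sum_{i,\alpha}c_{i,\alpha}\zeta_{i,\alpha},\qquad c_{i,\alpha}:=(\log16)\,2^{i+1-j}\,4^{j+1-l}.$$
Fix $j$ and put $h:=l-j$. There are at most $h$ values of $m$, and $\sum_{i<l}2^{i+1-j}\le2^{h+1}$. Hence
$$\sum_{i,\alpha}c_{i,\alpha}\le8\log16\sum_{h\ge1}h2^{-h}=16\log16=:c_0.$$
By convexity of the exponential function, $\mathbb E_\theta\exp(\sum c_{i,\alpha}\zeta_{i,\alpha})\le2e^{c_0^2/8}=:C_0$. This proves (A.2).

*Step 3: a new constraint is rarely violated.* We claim that, for $\alpha=(j,m)$ and $b\in[b_j,1]$,
$$\nu_j\big(g_\alpha(\cdot,b)>2^{-m}\big)\le2C_0^2\,8^m\big(2^{-jb-Hm}Z_j+2^{-8j}\big).\tag{A.3}$$

Let $\mathbb E$ denote expectation under the joint law in which $\vartheta\sim\pi$ and the data follow $P_\vartheta$. The Cauchy–Schwarz inequality and (A.2) give
$$w_j(\theta)\,g_\alpha(\theta,b)^2\le C_0\,\mathbb E_\theta[W_j\mathbb 1_{B_{\alpha,b}}].$$
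Hence the left side of (A.3) is at most $4^mC_0\,\mathbb E[W_j\mathbb 1_{B_{\alpha,b}}]$.

Put $R:=\{\Psi\ge b+Hm/j\}$. On $B_{\alpha,b}$ there is an $n\ge n_j$ at which either $R$ or $V_n$ has posterior probability greater than $2^{-m-1}$.

Under the joint law, $\pi(R\mid Y^n)$ is a martingale. We apply Doob's inequality conditionally on $Y^{n_j}$, and then (A.2). The first possibility contributes to $\mathbb E[W_j\mathbb 1_{B_{\alpha,b}}]$ at most
$$2^{m+1}\,\mathbb E[W_j\mathbb 1_R(\vartheta)]\le2^{m+1}C_0\,\nu_j(R)\le2^{m+1}C_0\,2^{-jb-Hm}Z_j.$$
By $W_j\le1$, Markov's inequality and (A.1), the second possibility contributes at most
$$2^{m+1}\sum_{n\ge n_j}n^{-3}\le2^{m+1}\,2^{-8j}.$$
This proves (A.3).

*Step 4: at least half of the weight survives.* We show by induction on $l$ that
$$2^{lb}\,\nu_l\big(N_l(b)\cap\{\Psi\ge b\}\big)\le Z_l/2\qquad\text{for all }b\in[b_l,1].\tag{A.4}$$
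At $l=0$ no constraint is active, so (A.4) holds.

Suppose that it holds at all stages $i\le l$. Take $b=b_i$ at stage $i$, and recall that $w_{i+1}=w_i$ outside $N_i(b_i)$. We obtain
$$Z_{i+1}\ge2^{ib_i}\,\nu_{i+1}(\Psi\ge b_i)\ge Z_i/2,\qquad i\le l.\tag{A.5}$$
Now fix $b\in[b_{l+1},1]$. We split $N_{l+1}(b)$ into two parts.

First suppose that $g_\alpha(\theta,b)>t_{\alpha,l+1}$ for some $\alpha$ already active at stage $l$. Then $\theta\in N_l(b)$. Since $b\ge b_l$, we also have $\kappa_l(\theta)=1$. These parameters contribute to the left side of (A.4) at stage $l+1$ at most
$$2\cdot\frac1{16}\cdot\frac{Z_l}2\le\frac{Z_{l+1}}8.$$

Every other element of $N_{l+1}(b)$ satisfies $g_\alpha(\theta,b)>2^{-m}$ for some $\alpha=(j,m)$ with $j+m=l+1$. For such $\alpha$ we have $\nu_{l+1}\le\nu_j$ and $b\ge b_j$. Moreover, (A.5) gives $Z_j\le2^mZ_{l+1}$ and $1\le2^{j+m}Z_{l+1}$. By (A.3) and $m\le j$, these parameters contribute at most
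$$2C_0^2Z_{l+1}\sum_{\alpha:\ j+m=l+1}\big(2^{(5-H)m}+2^{5m-6j}\big)\le2C_0^2\big(2^{6-H}+2^{1-j_0}\big)Z_{l+1}.$$
The constant $C_0$ depends on neither $H$ nor $j_0$. We fix these two so large that the last bound is at most $Z_{l+1}/4$. This completes the induction.

*Step 5: conclusion.* By (A.5), every $Z_l$ is positive. By (A.4) with $b=b_l$, there is therefore a support point $\theta_l\notin N_l(b_l)$ with $\Psi(\theta_l)\ge b_l$. Monotonicity in $b$ gives $g_\alpha(\theta_l,\Psi(\theta_l))\le2^{1-m}$ for every $\alpha$ active at stage $l$. The support is finite, so one point $\theta$ satisfies this for every constraint. By (A.1),
$$\mathbb E_\theta\,\pi(\vartheta\notin\mathcal C_n^s\mid Y^n)\le3\cdot2^{-m}\qquad\text{if }n_j\le n<n_{j+1}\text{ and }s\ge\Psi(\theta)+Hm/j.$$

Given $n\ge n_{j_0}$, choose $j$ with $n_j\le n<n_{j+1}$. Then $\log n\le6j$. For $6H\le u\le\log n$ take $m:=\lfloor u/(6H)\rfloor$. This gives $1\le m\le j$ and $Hm/j\le u/\log n$, so (3.1) follows with $c=(\log2)/(6H)$. In the remaining cases $u$ is bounded by a numerical constant, and it suffices to enlarge $C$. ∎

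*Proof of Theorem 3.1.* We use the lemma of Knaster, Kuratowski and Mazurkiewicz [1929]. It concerns closed sets indexed by the vertices of a simplex. If every face is covered by the sets indexed by its own vertices, then all the sets have a common point.

For $\theta\in\Theta$, let $S_\theta$ be the set of priors that satisfy (3.1) at $\theta$ for all $n$ and $u$. It is closed by Lemma A.1. Let $F\subset\Theta$ be finite. By Proposition A.2, every prior on $F$ belongs to $S_\theta$ for some $\theta$ in its own support. The lemma, applied to the simplex of priors on $F$, gives $\bigcap_{\theta\in F}S_\theta\ne\emptyset$. Compactness of $\mathcal P(\Theta)$ now gives $\bigcap_{\theta\in\Theta}S_\theta\ne\emptyset$. ∎

*Proof of Theorem 3.2.* Fix $\eta>0$. Let $G_n$ be the grid in $[0,1]$ with mesh $1/\lceil\log n\rceil$. It has at most $n$ points.

For each $d\in\mathcal D_n$ and $s'\in G_n$, choose an estimator whose closed $d$-ball of radius $\rho_n(d,s',n^{-A-4})+\eta$ has error $n^{-A-4}$ on $\Theta_{s'}$. If the radius is infinite, use $\Theta$ as the ball. These balls satisfy Assumption A.3. Let $\Pi$ be the prior given by Theorem 3.1.

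Let $\theta\in\Theta_s$ and $1\le u\le\log n$. Let $s'$ be the smallest grid point that is at least $(\Psi(\theta)+(u-1)/\log n)\wedge1$. Then $\theta\in\Theta_{s'}$ and $s'\le s+u/\log n$. Both $\theta$ and a posterior draw lie in the ball attached to $(d,s')$, except with probability $Ce^{-c(u-1)}+n^{-4}$. After adjusting $C$, which also covers $u<1$, the triangle inequality yields (3.2) with $2\rho_n+2\eta$ in place of $2\rho_n$.

By Lemma A.1, the priors that satisfy all these inequalities form a closed set. These sets are non-empty and decrease as $\eta\downarrow0$, so they have a common element. By monotone convergence, it satisfies (3.2). ∎

*Proof of Corollary 3.3.* For $K\ge2L$, apply (3.2) with $u=\min\{L^{-1}\log(K/(2L)),\log n\}$. By (3.3), the threshold in (3.2) is at most $2Le^{Lu}\psi_n(s)\le K\psi_n(s)$. Smaller values of $K$ are covered by the choice of $C_L$. ∎

*Proof of Corollary 3.4.* The ellipsoids are compact and nested. Let $\Psi(\theta)$ be the smallest $s\in[0,1]$ for which $\theta\in E(p_1-s(p_1-p_0))$. The minimum exists by monotone convergence, and Assumption A.2 holds.

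Let $\mathcal D_n$ consist of the norms with $t=ip_0/n$ for $0\le i<n$, the loss of the quadratic functional and, if $p_0>1/2$, the losses of the first $n$ linear functionals. Then $|\mathcal D_n|\le n^3$. All these losses are continuous on $\Theta$. Approximate minimisation over a countable dense set therefore turns any estimator into a $\Theta$-valued one, at the cost of a constant factor in the bounds below.

We use Gaussian tails and the inequality of Laurent and Massart [2000]: for $\beta_j\ge0$,
$$P\Big(\Big|\sum_j\beta_j(\xi_j^2-1)\Big|>2\|\beta\|_2\sqrt x+2\|\beta\|_\infty x\Big)\le2e^{-x}.$$
Each bound below holds with probability at least $1-n^{-7}$, uniformly in $p$ and $\theta\in E(p)$.

(i) The projection estimator $(Y_j/\lambda_j)_{j\le m}$ has squared error of order at most
$$m^{-2(p-t)}+n^{-1}m^{2t+2a}(m+\log n).$$
Take $m\asymp n^{1/(2p+2a+1)}$. For $t$ off the grid, round up. This increases the norm and changes the rate by a bounded factor.

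(ii) The estimator $\sum_{j\le m}v_jY_j/\lambda_j$ has error of order at most
$$m^{1/2-p}+(m^{2a+1}\log n/n)^{1/2}.$$
Take $m\asymp(n/\log n)^{1/(2p+2a)}$.

(iii) The estimator $\sum_{j\le m}\lambda_j^{-2}(Y_j^2-1/n)$ has error of order at most
$$m^{-2p}+m^{(a-p)_+}\sqrt{\log n/n}+n^{-1}m^{2a}\big(\sqrt{m\log n}+\log n\big).$$
Take $m\asymp(n/\sqrt{\log n})^{2/(4p+4a+1)}$. If $p<a$, the middle term is of smaller order than the first.

All exponents are Lipschitz in $p$, so Corollary 3.3 applies. ∎

## B Appendix: Proofs of Section 4

*Proof of Theorem 4.1.* For $k\ge5$ set $L_k:=k!$ and $n_k:=2^{L_k}$. Choose $q_k\in\{1,\dots,k\}$ so that every positive integer occurs infinitely often, and put $N_k:=L_k/q_k$.

Take the circle about the origin with circumference $12N_kn_k^{-1/2}$. On it place equally spaced points $\theta_{k,0},\dots,\theta_{k,L_k-1}$, in this order. Let $\Theta$ consist of all these points and the origin. Define $\Psi(0)=\varphi(0)=0$ and
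$$\Psi(\theta_{k,i}):=i/L_k,\qquad\varphi(\theta_{k,i}):=2^in_k^{-2}=n_k^{\Psi(\theta_{k,i})-2}.$$
The origin is the only accumulation point. Thus $\Theta$ is compact, $\Psi$ is lower semicontinuous and $\varphi$ is continuous. From now on $n=n_k$, with $k$ large.

*Parts (i)–(iii).* Since $n_{k-1}=n^{1/k}$, each point on a circle of index less than $k$ is at distance at least $n^{-1/4}$ from the rest of $\Theta$. Every other point of $\Theta_s$ satisfies $0\le\varphi\le n^{s-2}$.

For $M\le\log n$, let $\widehat\theta$ minimise $\varphi$ among the points of $\Theta$ within distance $Mn^{-1/2}$ of the sample mean. Put $\widehat\theta=0$ if there is no such point. With probability $1-e^{-M^2/2}$ the true $\theta$ is one of these points. In that case $d_2(\widehat\theta,\theta)\le2Mn^{-1/2}$. Also, either $\widehat\theta=\theta$, or $0\le\varphi(\widehat\theta)\le\varphi(\theta)\le n^{s-2}$. Hence $d_1(\widehat\theta,\theta)\le n^{s-2}$.

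Taking $M=M_n\wedge\log n$ proves (ii). Taking $M=\sqrt{10\log n}$ and applying Corollary 3.3 with $A=1$ proves (iii). The upper bounds in (i) follow from $M=\log n$ for $d_1$, and from the sample mean for $d_2$.

For the lower bounds put $i:=\lfloor sL_k\rfloor\wedge(L_k-1)$. The points $\theta_{k,i}$ and $\theta_{k,i-q_k}$ belong to $\Theta_s$. Their distance lies between $6n^{-1/2}$ and $12n^{-1/2}$, and their values of $\varphi$ differ by at least $n^{s-2}/4$. The two-point bound completes (i).

*Part (iv).* Fix $\eta>0$ with $e^{288}\sqrt\eta\le1/8$. By adaptive concentration there is a constant $K$ such that, for all large $k$ and all $i$,
$$\mathbb E_{\theta_{k,i}}\Pi_n\big(\varphi(\vartheta)>(K+1)\varphi(\theta_{k,i})\,\big|\,Y^n\big)\le\eta.\tag{B.1}$$
Choose an integer $q$ with $2^q>K+1$, and consider large $k$ with $q_k=q$. Write $N:=N_k=(\log_2n)/q$ and $M:=\sqrt N/5$.

Multiply all lengths by $\sqrt n$. The sufficient statistic becomes $X\sim\mathcal N(\theta,I_2)$. The points $z_j:=\theta_{k,jq}$, $0\le j<N$, lie at arc distance $12$ from their neighbours on a circle of circumference $12N$. Suppose, for a contradiction, that
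$$\mathbb E_{z_j}\Pi_n\big(|\vartheta-z_j|>M\,\big|\,X\big)\le1/8\qquad\text{for all }j.\tag{B.2}$$
For large $k$, every point of $\Theta$ within distance $M$ of $z_j$ lies on the same circle, at arc distance at most $2M$.

Call $j$ *regular* if $2\le j<N-M/6$. At most $M$ indices are not regular. For regular $j$, let $A_j$ consist of the points of the circle that lie behind $z_j$, in the direction of decreasing index, at arc distance between $12$ and $2M$. For the other $j$, let $A_j$ be the ball of radius $M$ about $z_j$.

Let $j$ be regular. A point within distance $M$ of $z_j$ but outside $A_j$ has index at least $(j-1)q$. Its value of $\varphi$ is thus at least $2^q\varphi(z_{j-2})$. By (B.1), such points have expected posterior mass at most $\eta$ under $z_{j-2}$. Since $|z_j-z_{j-2}|\le24$, the Cauchy–Schwarz inequality bounds their expected mass under $z_j$ by $e^{288}\sqrt\eta\le1/8$.

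Together with (B.2), this gives $\mathbb E_{z_j}\Pi_n(A_j^c\mid X)\le1/4$ for every $j$. Also $P_{z_j}(|X-z_j|>2)=e^{-2}<1/2$. By Markov's inequality there are therefore points $x_j$ with
$$|x_j-z_j|\le2,\qquad\Pi_n(A_j\mid X=x_j)\ge1/2.$$

Put $f(x):=\int e^{-|x-\vartheta|^2/2}\,\Pi_n(d\vartheta)$. With indices taken modulo $N$, Bayes' formula gives
$$\frac{f(x_{j-1})}{f(x_j)}\ge\frac12\,\inf_{\vartheta\in A_j}\exp\Big(\frac{|x_j-\vartheta|^2-|x_{j-1}-\vartheta|^2}{2}\Big).\tag{B.3}$$

On arcs shorter than a third of the circle, the chord length has derivative at least $1/2$ with respect to the arc length. For regular $j$ and $\vartheta\in A_j$ we thus have $|z_j-\vartheta|-|z_{j-1}-\vartheta|\ge6$, and hence $|x_j-\vartheta|-|x_{j-1}-\vartheta|\ge2$. The right side of (B.3) is then at least $e^2/2\ge e$.

For the other $j$ we use $|x_j-\vartheta|\le M+2$ and $|x_j-x_{j-1}|\le16$. The right side of (B.3) is then at least $e^{-16M-161}\ge e^{-17M}$.

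The product over $j$ of the left sides of (B.3) equals one. Hence
$$0\ge N-M-17M^2=\frac{8N}{25}-\frac{\sqrt N}5,$$
which is false. Thus (B.2) fails for all large $k$ with $q_k=q$. This proves (iv) with $\gamma=1/(5\sqrt q)$. ∎

*Proof of Proposition 4.2.* Let $m:=\lceil Dn^{1/(2p+1)}\rceil$, where $D$ is a large constant. Put $R:=(2m)^{-p}$ and $\kappa:=nR^2/m\le D^{-2p-1}$.

Let $\sigma$ consist of independent uniform signs on the coordinates $m<j\le2m$, and of zeros elsewhere. Then $\theta^\sigma:=Rm^{-1/2}\sigma$ belongs to $\Theta$. Generate $Y$ from $\theta^\sigma$, and draw $\vartheta$ from $\Pi_n(\cdot\mid Y)$.

Given $Y$, the signs are independent of each other and of $\vartheta$. Their conditional means are $\tanh(nRm^{-1/2}Y_j)$, and these have second moments at most $\kappa+\kappa^2$. Since $\sum_{j>m}\vartheta_j^2\le m^{-2p}=4^pR^2$, we obtain
$$\mathbb E\langle\vartheta,m^{-1/2}\sigma\rangle^2\le4^pR^2(\kappa+\kappa^2+1/m)\le R^2/8$$
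for large $D$. On the other hand, $\langle\theta^\sigma,m^{-1/2}\sigma\rangle=R$. By Markov's inequality there is a value of $\sigma$ such that the unit vector $v_n:=m^{-1/2}\sigma$ and the parameter $\theta_n:=\theta^\sigma$ satisfy
$$\mathbb E_{\theta_n}\Pi_n\big(|\langle v_n,\vartheta-\theta_n\rangle|\ge R/2\,\big|\,Y\big)\ge1/2.$$

Choose sample sizes $n_k$ growing so fast that the blocks of coordinates are disjoint, and that $R/(2k)\ge n^{-p/(2p+1)}/\log n$ at $n=n_k$. Put $v:=\sum_ke_kv_{n_k}/k\in\ell_2$, with independent uniform signs $e_k$.

Fix $\vartheta$ and all signs except $e_k$. For at least one value of $e_k$,
$$|\langle v,\vartheta-\theta_{n_k}\rangle|\ge|\langle v_{n_k},\vartheta-\theta_{n_k}\rangle|/k.$$
Hence the expected posterior probability in the proposition, at $n=n_k$ and $\theta=\theta_{n_k}$, has average at least $1/4$ over the signs. By the reverse Fatou lemma, its upper limit is at least $1/4$ for some choice of signs. ∎

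## References

Agapiou, S. and Castillo, I. (2024). Heavy-tailed Bayesian nonparametric adaptation. *Ann. Statist.* 52.

Arbel, J., Gayraud, G. and Rousseau, J. (2013). Bayesian optimal adaptive estimation using a sieve prior. *Scand. J. Stat.* 40.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. B* 57.

Efromovich, S. and Low, M. (1996). On optimal adaptive estimation of a quadratic functional. *Ann. Statist.* 24.

Erdős, P. and Lovász, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*. North-Holland.

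Gács, P. (2005). Uniform test of algorithmic randomness over a general space. *Theoret. Comput. Sci.* 341.

Gao, C. and Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.* 44.

Giordano, M. and Szabó, B. (2026). On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems. arXiv:2612.42746.

Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* 43.

Johannes, J., Simoni, A. and Schenk, R. (2015). Adaptive Bayesian estimation in indirect Gaussian sequence space models. arXiv:1502.00184. Presented at the Workshop on Inverse Problems, October 2016.

Knapik, B. T., Szabó, B. T., van der Vaart, A. W. and van Zanten, J. H. (2016). Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probab. Theory Related Fields* 164.

Knaster, B., Kuratowski, C. and Mazurkiewicz, S. (1929). Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.* 14.

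Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Levin, L. A. (1976). Uniform tests of randomness. *Soviet Math. Dokl.* 17.

Nemirovski, A. S. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* 23.

Ritov, Y. (2025). From Thomas Bayes to Big Data: on the feasibility of being a subjective Bayesian. arXiv:2508.01642.

Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* 29.

Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* 26.
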